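# A viscosity method with order-optimal numbers of forward, backward and gradient steps for constrained convex minimization and zeros of the sum of two operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C$ be a closed convex subset of a real Hilbert space $H$, let $A:C\to H$ be monotone and Lipschitz, and let $B$ be maximal monotone with domain in $C$. Let $U$ be the set of minimizers over $C$ of a convex function $g$ with Lipschitz gradient, and suppose that $(A+B)^{-1}0\cap U\neq\emptyset$. For inverse-strongly monotone $A$, Tian, Jiao and Liou approximated the common solution selected by a contraction, evaluating $A$, a resolvent of $B$ and $\nabla g$ once per step.

We construct a different viscosity scheme that converges strongly to the same point, given the constants of the data. Let $\varepsilon_1,\varepsilon_2$ be small tolerances for the residuals of the inclusion and of the minimization problem, and let $\varepsilon=\max\{\varepsilon_1,\varepsilon_2\}$. The scheme meets both with $O(1/(\varepsilon_1\varepsilon))$ values of $A$ and $O(1/\sqrt{\varepsilon_2\varepsilon})$ gradients. It uses $O(1/(\varepsilon_1\varepsilon))$ resolvents in general, and only $O(1/\sqrt{\varepsilon_1\varepsilon})$ if $A$ is inverse-strongly monotone. Projections onto $C$ are not counted. In infinite-dimensional separable spaces, no deterministic or randomized method improves any of these four worst-case orders.

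**MSC:** 47H05; 47J25; 90C25; 90C60

**Keywords:** viscosity approximation; constrained convex minimization; maximal monotone operator; resolvent; inverse-strongly monotone mapping; oracle complexity

## 1 Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$ and normal cone $N_C$. We use the following classes of mappings.

- $f:C\to C$ is a *$k$-contraction*, $0\le k<1$, if $\|f(x)-f(y)\|\le k\|x-y\|$ on $C$.
- $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$.
- $A$ is *$\alpha$-inverse-strongly monotone* ($\alpha$-ism), $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. It is then monotone and $1/\alpha$-Lipschitz.
- A set-valued monotone operator $B$ is *maximal* if it has no proper monotone extension. Its *resolvents* are $J_r=(I+rB)^{-1}$, $r>0$.

We look for a point that solves both the inclusion
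$$0\in Ax+Bx \tag{1.1}$$
and the minimization problem
$$\min_{x\in C}g(x), \tag{1.2}$$
whose solution set is denoted by $U$. Our standing hypothesis is the following.

**(H)** $A:C\to H$ is monotone and $1/\alpha$-Lipschitz. $B$ is maximal monotone with $\operatorname{dom}B\subset C$. The function $g$ is convex and differentiable on $C$, and $\nabla g$ is $L$-Lipschitz, $L>0$. The mapping $f:C\to C$ is a $k$-contraction, and $\Omega:=(A+B)^{-1}0\cap U\ne\emptyset$.

The accuracy of $x\in C$ is measured by the two fixed point residuals
$$\operatorname{res}_1(x)=\|x-J_\alpha(x-\alpha Ax)\|,\qquad \operatorname{res}_2(x)=\|x-P_C(x-L^{-1}\nabla g(x))\|. \tag{1.3}$$

In 2000, Moudafi [1] showed how a contraction can be used to select a fixed point of a nonexpansive mapping. In 2012, Lin and Takahashi [2] applied this viscosity technique to common solutions of (1.1) and a second inclusion.

In 2015, Tian, Jiao and Liou [3] treated the pair (1.1), (1.2) by the iteration
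$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)P_C\big(I-\beta(\nabla g+\lambda_nI)\big)J_{r_n}(I-r_nA)x_n \tag{1.4}$$
and an unregularized variant. They assumed that $A$ is $\alpha$-ism, $\nabla g$ is $1/L$-ism, $0<l\le r_n\le2\alpha$, $0<\beta<2/L$ and $0<\lambda_n<2/\beta-L$. They further required $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\lambda_n=o(\alpha_n)$ and bounded variation of the three sequences. Their Theorem 3.2 gives strong convergence, without a rate, to the unique $q\in\Omega$ such that
$$\langle (I-f)q,p-q\rangle\ge0,\qquad\forall p\in\Omega. \tag{1.5}$$

In 2017, Sabach and Shtern [4] obtained the residual rate $O(1/n)$ for a viscosity iteration with one nonexpansive mapping. This order is optimal; see [5–7]. For (1.1) alone, with $A$ inverse-strongly monotone, it means $O(1/\varepsilon)$ forward steps and as many resolvents.

In 2016 and 2021, Lan and Ouyang [8, 9] developed sliding methods, which evaluate the terms of a *sum* at different frequencies; see also [10]. For the sum of a gradient and a monotone Lipschitz operator, the method of [9] reaches gap $\varepsilon$ with $O(\varepsilon^{-1/2})$ gradients and $O(\varepsilon^{-1})$ operator values. For strongly monotone problems, inverse-strong monotonicity is known to allow a square-root saving of resolvents [11–13].

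In 2026, Shehu [14] proved strong convergence with the objective rate $o(n^{-2})$ for an anchored inertial method for one composite minimization problem. Boţ, Chenchene and Hulett [15] gave fast diagonal methods for optimization over the solutions of one inclusion.

These rate results do not determine the cost of making *both* residuals (1.3) small at one point, which is the question we answer here. Let $x_1\in C$ be the starting point, let $D>0$ satisfy
$$D\ge\max\Big\{\|x_1-q\|,\ \frac{2\|f(q)-q\|}{1-k}\Big\}, \tag{1.6}$$
and for $\varepsilon_1,\varepsilon_2\in(0,D]$ put
$$\varepsilon=\max\{\varepsilon_1,\varepsilon_2\},\qquad \Lambda_j=\frac{D}{\sqrt{\varepsilon_j\varepsilon}}\quad(j=1,2). \tag{1.7}$$
Under (H), with $\alpha$, $L$ and $k$ known, we construct a scheme that converges strongly to $q$. It achieves $\operatorname{res}_1\le\varepsilon_1$ and $\operatorname{res}_2\le\varepsilon_2$ with the following numbers of evaluations, up to factors depending only on $k$. Projections onto $C$ are not counted.

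| Assumption on $A$ | values of $A$ | resolvents of $B$ | values of $\nabla g$ |
|---|---|---|---|
| $\alpha$-ism | $\Lambda_1^2$ | $\Lambda_1$ | $\Lambda_2$ |
| monotone, $1/\alpha$-Lipschitz | $\Lambda_1^2$ | $\Lambda_1^2$ | $\Lambda_2$ |

For fixed $k$, every entry is of optimal order in infinite-dimensional separable spaces, even among randomized methods.

To compare with [3], take $A$ inverse-strongly monotone and $\varepsilon_1=\varepsilon_2$. Our lower bound shows that (1.4), like any method that uses the three operations in fixed proportions, needs at least order $\varepsilon^{-2}$ resolvents and gradients in the worst case. The new scheme needs only $O(\varepsilon^{-1})$ of each. The second row shows that inverse-strong monotonicity is unnecessary for convergence, but that the saving of resolvents is lost without it.

Several tools come from earlier work. The gradient steps are Nesterov's [16] in the form of [17], and the use of different frequencies follows [8, 9]. The procedure (3.2) combines Spingarn's splitting [18] with growing steps in the spirit of [19], while (3.3) is the method of Malitsky and Tam [20]. The final refinement adapts recursive regularization [21, 22]. The lower bounds use chains of hidden directions [23], flattened near zero as in [24]. What is new, to our knowledge, is the table above and a strongly convergent scheme that attains all entries of a row at once.

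Section 2 collects auxiliary facts. Section 3 contains the scheme, its convergence, the upper and lower bounds, and two applications. Section 4 concludes.

Our notation is as follows:

1. $\rightharpoonup$ and $\to$ denote weak and strong convergence;
2. $d(x,E)$ is the distance from $x$ to a set $E$;
3. $m_t=2t-1$, so that $m_1+\dots+m_t=t^2$.

## 2 Preliminaries

Replacing $(A,B,g)$ by $(\alpha A,\alpha B,g/L)$ changes neither $\Omega$ nor the residuals. **We therefore assume $\alpha=L=1$ in all constructions and proofs.**

We often use the identity
$$2\langle y-x,y-w\rangle=\|y-w\|^2-\|x-w\|^2+\|y-x\|^2. \tag{2.1}$$
Call $F:H\to H$ *admissible* if $Fz=\sigma z+b$ with $\sigma\ge0$ and $b\in H$. Then $z\mapsto\langle Fz,z-w\rangle$ is convex. Hence every convex combination $z=\sum\theta_sz_s$ satisfies
$$\sum\theta_s\langle Fz_s,z_s-w\rangle\ge\langle Fz,z-w\rangle. \tag{2.2}$$

**Lemma 2.1** (see [25]) *A monotone operator $M$ is maximal if and only if $I+\lambda M$ is onto for some $\lambda>0$. In that case:*

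- *$M^{-1}0$ is closed and convex;*
- *$(I+\lambda M)^{-1}$ and $I-(I+\lambda M)^{-1}$ are nonexpansive on $H$ for every $\lambda>0$;*
- *if $w_n^*\in Mw_n$, $w_n\rightharpoonup w$ and $w_n^*\to0$, then $0\in Mw$.*

Put $M_1=A+B$, $M_2=\nabla g+N_C$ and $Q^j_\lambda=(I+\lambda M_j)^{-1}$. Then $\Omega=M_1^{-1}0\cap M_2^{-1}0$.

**Lemma 2.2** *Assume* (H). *Let $j\in\{1,2\}$, $x\in C$, $\lambda>0$ and $w^*\in M_jw$. Then:*

(a) *$M_j$ is maximal monotone, with domain in $C$;*

(b) $\|x-Q^j_\lambda x\|\le\|x-w\|+\lambda\|w^*\|$;

(c) $\operatorname{res}_j(x)\le2\|x-Q^j_1x\|$;

(d) *if $j=2$, then $\langle w^*,x-w\rangle\le g(x)-g(w)$.*

*Proof* In (a)–(c) it suffices to treat $j=1$, since $(\nabla g,N_C)$ satisfies the assumptions made on $(A,B)$.

For $z\in H$, the mapping $y\mapsto J_{1/2}(z-\frac12Ay)$ is a contraction of $C$. Its fixed point satisfies $z\in y+\frac12M_1y$, which gives (a).

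Since $w=Q_\lambda^1(w+\lambda w^*)$, we have $\|w-Q^1_\lambda w\|\le\lambda\|w^*\|$. As $I-Q^1_\lambda$ is nonexpansive, (b) follows.

If $y=Q_1^1x$, then $y=J_1(x-Ay)$, so $\|J_1(x-Ax)-y\|\le\|x-y\|$. This gives (c).

Finally, for $j=2$ we have $\langle w^*,x-w\rangle\le\langle\nabla g(w),x-w\rangle\le g(x)-g(w)$. $\square$

In particular, $\Omega$ is closed and convex. The contraction $P_\Omega f$ has a unique fixed point $q$, which is the unique solution of (1.5).

For a sequence $z_0,z_1,\dots$, write $\bar z_0=z_0$ and
$$\bar z_t=\frac1{t^2}\sum_{s=1}^tm_sz_s,\qquad \hat z_t=\frac{(t-1)^2\bar z_{t-1}+m_tz_{t-1}}{t^2}\qquad(t\ge1). \tag{2.3}$$
Note that $\hat z_t$ depends only on $z_0,\dots,z_{t-1}$. The next lemma is the usual estimate behind accelerated gradient methods; compare [9, Lemma 2.1].

**Lemma 2.3** *Let $\varphi$ be convex with $1$-Lipschitz gradient on a convex set containing $w,z_0,\dots,z_T$. Then*
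$$T^2\big(\varphi(\bar z_T)-\varphi(w)\big)\le\sum_{t=1}^T\Big(m_t\langle\nabla\varphi(\hat z_t),z_t-w\rangle+2\|z_t-z_{t-1}\|^2\Big).$$

*Proof* Let $\ell_t\le\varphi$ be the linearization of $\varphi$ at $\hat z_t$. Since $\bar z_t-\hat z_t=m_tt^{-2}(z_t-z_{t-1})$ and $m_t\le2t$,
$$t^2\varphi(\bar z_t)\le t^2\ell_t(\bar z_t)+2\|z_t-z_{t-1}\|^2\le(t-1)^2\varphi(\bar z_{t-1})+m_t\ell_t(z_t)+2\|z_t-z_{t-1}\|^2 .$$
Use $\ell_t(z_t)\le\varphi(w)+\langle\nabla\varphi(\hat z_t),z_t-w\rangle$ and sum over $t$. $\square$

## 3 Main results

Hypothesis (H) is in force in this section. We first describe the building blocks of the scheme.

A *run of length $T$* starts at a point $x\in C$. At step $t=1,\dots,T$ it receives an admissible mapping $F_t$, which may depend on earlier computations, and produces a point $\xi_t\in C$. Its *output* is
$$\bar\xi_T=\sum_{t=1}^T\omega_t\xi_t,\qquad\text{where }\omega_t=m_t/T^2.$$
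Let $I_t=\{(t-1)^2+1,\dots,t^2\}$, a set of $m_t$ integers. Each inclusion below has the form $0\in mBz+\sigma z-b$ or $0\in N_C(z)+\sigma z-b$ with $m,\sigma>0$. It is therefore solved explicitly by $z=J_{m/\sigma}(b/\sigma)$ or $z=P_C(b/\sigma)$.

**Run for $M_2$.** Put $\xi_0=x$ and define $\xi_t$ by
$$0\in m_t\nabla g(\hat\xi_t)+4(\xi_t-\xi_{t-1})+\omega_tF_t\xi_t+N_C(\xi_t). \tag{3.1}$$
This uses $T$ gradients.

**Run for $M_1$ when $A$ is $1$-ism.** Put $z_0=p_0=x$ and $c_0=Ax$. Step $t$ is
$$\begin{cases}
0\in Az_{s-1}-c_{t-1}+\dfrac{16}{m_t}(z_s-p_{t-1})+z_s-z_{s-1}+N_C(z_s),\quad s\in I_t,\\[2mm]
y_t=\dfrac1{m_t}\sum_{s\in I_t}z_s,\qquad a_t=\dfrac1{m_t}\sum_{s\in I_t}Az_{s-1},\\[2mm]
0\in m_t(B\xi_t+c_{t-1})+16(\xi_t-p_{t-1})+\omega_tF_t\xi_t,\\[1mm]
p_t=\dfrac{y_t+\xi_t}2,\qquad c_t=\dfrac{m_tc_{t-1}-8(y_t-\xi_t)+8a_t}{m_t+8}.
\end{cases} \tag{3.2}$$
This uses $T^2$ values of $A$ but only $T$ resolvents. The vector $c_{t-1}$ stands in for $A$ in the backward step.

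**Run for $M_1$ in the general case.** Put $z_{-1}=z_0=x$. Step $t$ is
$$\begin{cases}
0\in Bz_s+2Az_{s-1}-Az_{s-2}+2(z_s-z_{s-1})+T^{-2}F_tz_s,\quad s\in I_t,\\[1mm]
\xi_t=\dfrac1{m_t}\sum_{s\in I_t}z_s .
\end{cases} \tag{3.3}$$
This uses $T^2$ values of $A$ and $T^2$ resolvents.

All three runs obey the same estimate.

**Lemma 3.1** *A run for $M_j$ satisfies, for all $w^*\in M_jw$,*
$$T^2\langle w^*,\bar\xi_T-w\rangle+\sum_{t=1}^T\omega_t\langle F_t\xi_t,\xi_t-w\rangle\le17\|x-w\|^2. \tag{3.4}$$
*The run* (3.1) *also satisfies, for all $w\in C$,*
$$T^2\big(g(\bar\xi_T)-g(w)\big)+\sum_{t=1}^T\omega_t\langle F_t\xi_t,\xi_t-w\rangle\le2\|x-w\|^2. \tag{3.5}$$

*Proof* **The run (3.1).** Take the inner product with $\xi_t-w$. By (2.1),
$$\langle m_t\nabla g(\hat\xi_t)+\omega_tF_t\xi_t,\xi_t-w\rangle+2\|\xi_t-\xi_{t-1}\|^2\le2\|\xi_{t-1}-w\|^2-2\|\xi_t-w\|^2 .$$
Summation and Lemma 2.3 give (3.5). Lemma 2.2(d) then gives (3.4).

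**The run (3.2).** Put $h_t=m_t(c_{t-1}-Aw)$ and $d_t=y_t-\xi_t$. Since $A$ is $1$-ism,
$$\begin{aligned}\langle Az_{s-1}-Aw,z_s-w\rangle&\ge\|Az_{s-1}-Aw\|^2+\langle Az_{s-1}-Aw,z_s-z_{s-1}\rangle\\&\ge\tfrac12\|Az_{s-1}-Aw\|^2-\tfrac12\|z_s-z_{s-1}\|^2 .\end{aligned}$$
Take the inner product of the first line of (3.2) with $z_s-w$. By the last estimate and (2.1),
$$\tfrac12\|Az_{s-1}-Aw\|^2+\frac1{m_t}\langle16(z_s-p_{t-1})-h_t,z_s-w\rangle\le\tfrac12\|z_{s-1}-w\|^2-\tfrac12\|z_s-w\|^2 .$$
Sum over $s\in I_t$, using (2.2) and the convexity of the squared norm:
$$\frac{m_t}2\|a_t-Aw\|^2\le\langle h_t-16(y_t-p_{t-1}),y_t-w\rangle+\tfrac12\|z_{(t-1)^2}-w\|^2-\tfrac12\|z_{t^2}-w\|^2. \tag{3.6}$$
Since $w^*-Aw\in Bw$, the third line of (3.2) and the monotonicity of $B$ give
$$\langle m_tw^*+\omega_tF_t\xi_t,\xi_t-w\rangle\le\langle-h_t-16(\xi_t-p_{t-1}),\xi_t-w\rangle. \tag{3.7}$$
Now $y_t=p_t+d_t/2$ and $\xi_t=p_t-d_t/2$. So the inner products on the right of (3.6) and (3.7) add up to
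$$\begin{aligned}&\langle h_t,d_t\rangle-8\|d_t\|^2-32\langle p_t-p_{t-1},p_t-w\rangle\\&\qquad\le\tfrac1{16}\big(\|h_t\|^2-\|h_t-8d_t\|^2\big)+16\big(\|p_{t-1}-w\|^2-\|p_t-w\|^2\big).\end{aligned} \tag{3.8}$$
The vector $c_t-Aw$ is the convex combination of $(h_t-8d_t)/m_t$ and $a_t-Aw$ with weights proportional to $m_t$ and $8$. Also $m_{t+1}^2=(m_t+2)^2\le m_t(m_t+8)$. Hence
$$\|h_{t+1}\|^2\le m_t(m_t+8)\|c_t-Aw\|^2\le\|h_t-8d_t\|^2+8m_t\|a_t-Aw\|^2. \tag{3.9}$$
Let $\Phi_t=\frac12\|z_{t^2}-w\|^2+16\|p_t-w\|^2+\frac1{16}\|h_{t+1}\|^2$. Combining (3.6)–(3.9), we get
$$\langle m_tw^*+\omega_tF_t\xi_t,\xi_t-w\rangle\le\Phi_{t-1}-\Phi_t .$$
Since $\|h_1\|=\|Ax-Aw\|\le\|x-w\|$, we have $\Phi_0\le17\|x-w\|^2$. Summation proves (3.4).

**The run (3.3).** Put $b_s=Az_s-Az_{s-1}$, so that $\|b_s\|\le\|z_s-z_{s-1}\|$. Then
$$\Psi_s:=\|z_s-w\|^2-\langle b_s,z_s-w\rangle+\tfrac12\|z_s-z_{s-1}\|^2\ge0 .$$
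For $s\in I_t$, the vector $b_s-b_{s-1}-2(z_s-z_{s-1})-T^{-2}F_tz_s$ belongs to $M_1z_s$. By monotonicity and (2.1),
$$\begin{aligned}\langle w^*+T^{-2}F_tz_s,z_s-w\rangle&\le\langle b_s,z_s-w\rangle-\langle b_{s-1},z_{s-1}-w\rangle-\langle b_{s-1},z_s-z_{s-1}\rangle\\&\quad+\|z_{s-1}-w\|^2-\|z_s-w\|^2-\|z_s-z_{s-1}\|^2\\&\le\Psi_{s-1}-\Psi_s .\end{aligned}$$
Sum over $s$, apply (2.2) on each $I_t$, and use $\Psi_0=\|x-w\|^2$. $\square$

We now define the scheme. Fix positive integers $\mu_1,\mu_2$, a sequence $\{R_n\}$ of positive integers and $x_1\in C$. Put $\kappa=48/(1-k)$.

Given $x_n$, *stage $n$* is as follows, with $R=R_n$. For $j=1,2$, start at $x_n$ a run for $M_j$ of length $T_j=\mu_jR$, and divide it into $R$ *rounds* of $\mu_j$ consecutive steps. In either run, the weights $\omega_t$ of round $i$ add up to $m_i/R^2$. Let $\zeta_0^j=x_n$, and let $\zeta_i^j$ be the $\omega_t$-weighted mean of the points $\xi_t$ produced by run $j$ in round $i$.

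At every step of round $i$, run $j$ receives the admissible mapping
$$F_i^jz=\kappa\big(z-f(x_n)\big)+\frac{4R^2}{m_i}\big(z-\zeta^j_{i-1}\big)+\frac{R^2}2\big(\hat\zeta_i^{\,j}-\hat\zeta_i^{\,3-j}\big). \tag{3.10}$$
By (2.3), this mapping depends only on earlier rounds. Its first term is the viscosity term, and its last term draws the two runs together. Denote the outputs by $u_n^1,u_n^2\in C$ and set
$$x_{n+1}=\tfrac12(u_n^1+u_n^2). \tag{3.11}$$

**Theorem 3.2** *Assume* (H) *and $R_n\to\infty$. Then the sequences $\{x_n\}$, $\{u_n^1\}$ and $\{u_n^2\}$ generated by* (3.10)–(3.11) *converge strongly to the solution $q\in\Omega$ of* (1.5).

*Moreover, let $D$ satisfy* (1.6), *let $\Gamma=6\sqrt\kappa D$, and put*
$$\delta_n=\max\big\{\|u_n^1-u_n^2\|,\ \|u_n^1-Q^1_{\mu_1^2}u_n^1\|,\ \|u_n^2-Q^2_{\mu_2^2}u_n^2\|\big\}.$$
*Then, for all $n$ and $j=1,2$,*
$$\delta_n\le\frac\Gamma{R_n},\qquad \operatorname{res}_j(x_{n+1})\le5\delta_n,\qquad g(u_n^2)-g(q)\le\frac{L\Gamma^2}{\mu_2^2R_n^2}. \tag{3.12}$$
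*In addition, $\delta_n=o(1/R_n)$ and $g(u_n^2)-g(q)=o(1/R_n^2)$.*

*Proof* Within one stage we write $x,u^j,R$ for $x_n,u_n^j,R_n$.

**Step 1: the basic inequality.** Let $w_1,w_2\in C$, and let $\Sigma_j$ be the sum $\sum_t\omega_t\langle F_t\xi_t,\xi_t-w_j\rangle$ for run $j$. Note that $u^j=\bar\zeta^{\,j}_R$. Apply (2.2) within each round, and then across the rounds to the first term of (3.10). Together with (2.1), this gives
$$\begin{aligned}\Sigma_j\ge{}&\kappa\langle u^j-f(x),u^j-w_j\rangle-2\|x-w_j\|^2\\&+\sum_{i=1}^R\Big(\frac{m_i}2\langle\hat\zeta_i^{\,j}-\hat\zeta_i^{\,3-j},\zeta_i^j-w_j\rangle+2\|\zeta_i^j-\zeta_{i-1}^j\|^2\Big).\end{aligned}$$
The convex function $\varphi(y,z)=\frac14\|y-z\|^2$ on $H\times H$ has the $1$-Lipschitz gradient $\frac12(y-z,z-y)$. By Lemma 2.3, the last sums for $j=1,2$ add up to at least $\frac{R^2}4(\|u^1-u^2\|^2-\|w_1-w_2\|^2)$.

Now add (3.4) for the first run and (3.5) for the second. For all $w^*\in M_1w_1$ and $w_2\in C$ we obtain
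$$\begin{aligned}&T_1^2\langle w^*,u^1-w_1\rangle+T_2^2\big(g(u^2)-g(w_2)\big)+\frac{R^2}4\big(\|u^1-u^2\|^2-\|w_1-w_2\|^2\big)\\&\qquad+\kappa\sum_{j=1}^2\langle u^j-f(x),u^j-w_j\rangle\le19\|x-w_1\|^2+4\|x-w_2\|^2 .\end{aligned} \tag{3.13}$$

**Step 2: boundedness.** Define the nonnegative numbers $G_n$, $s_n$, $\gamma_n$ by
$$G_n=T_2^2\big(g(u^2)-g(q)\big)+\frac{R^2}4\|u^1-u^2\|^2,\qquad s_n^2=\frac12\sum_{j=1}^2\|u^j-q\|^2,$$
$$\gamma_n=\max\{0,\langle f(q)-q,x_{n+1}-q\rangle\}.$$
Then $\|x_{n+1}-q\|\le s_n$ and $\gamma_n\le\frac{1-k}2Ds_n$. Take $w_1=w_2=q$ and $w^*=0$ in (3.13). Since $23/\kappa\le(1-k)/2$,
$$\frac{G_n}\kappa+2s_n^2\le\frac{1-k}2\|x_n-q\|^2+2k\|x_n-q\|s_n+2\gamma_n. \tag{3.14}$$
If $\|x_n-q\|\le D<s_n$, the right side is at most $\frac{3+k}2s_n^2<2s_n^2$, which is impossible. By induction, $\|x_n-q\|\le D$ and $s_n\le D$ for all $n$.

Since $2k\|x_n-q\|s_n\le k\|x_n-q\|^2+s_n^2$, inequality (3.14) also gives
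$$\frac{G_n}\kappa+s_n^2\le\frac{1+k}2\|x_n-q\|^2+2\gamma_n\le E_n, \tag{3.15}$$
where $E_n:=\|x_n-q\|^2+2\gamma_n\le2D^2$. In particular, the last estimate in (3.12) holds.

**Step 3: the residuals.** Let $v^j=Q^j_{\mu_j^2}u^j$ and $\Delta_j=\|u^j-v^j\|$, so that $(u^j-v^j)/\mu_j^2\in M_jv^j$. Lemma 2.2(d), the inequality $g(v^2)\ge g(q)$ and (3.15) give
$$R^2\Delta_2^2\le G_n\le\kappa E_n,\qquad R^2\|u^1-u^2\|^2\le4\kappa E_n .$$
Next take $w_1=v^1$, $w^*=(u^1-v^1)/\mu_1^2$ and $w_2=u^2$ in (3.13):
$$\begin{aligned}R^2\Delta_1^2\le{}&\frac{R^2}4\big(\|v^1-u^2\|^2-\|u^1-u^2\|^2\big)+\kappa\|u^1-f(x)\|\Delta_1\\&+19\big(\|x-v^1\|^2+\|x-u^2\|^2\big).\end{aligned}$$
We bound the three terms on the right.

- The first is at most $\frac12R^2\Delta_1^2+G_n$, because $\|v^1-u^2\|^2\le2\Delta_1^2+2\|u^1-u^2\|^2$.
- The second is at most $3\kappa D\Delta_1$, because $\|u^1-q\|\le\sqrt2D$ and $\|f(x)-q\|\le D$.
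- The third is at most $19(4\|x-q\|^2+4s_n^2)\le152E_n\le4\kappa E_n$, because $\|v^1-q\|\le\|u^1-q\|$.

Altogether,
$$R_n^2\delta_n^2\le10\kappa E_n+6\kappa D\Delta_1. \tag{3.16}$$
By Lemma 2.2(b), $\Delta_1\le\|u^1-q\|\le\sqrt2D$. So the right side of (3.16) is at most $36\kappa D^2=\Gamma^2$.

Furthermore, $\|x_{n+1}-v^j\|\le\frac32\delta_n$, and $M_jv^j$ contains a vector of norm at most $\delta_n$. Lemma 2.2(b), (c) give $\operatorname{res}_j(x_{n+1})\le5\delta_n$. This proves (3.12).

**Step 4: strong convergence.** We have $\delta_n\to0$. By the last paragraph and Lemma 2.1, every weak cluster point of the bounded sequence $\{x_n\}$ lies in $\Omega$. Hence $\gamma_n\to0$ by (1.5). By (3.15),
$$\|x_{n+1}-q\|^2\le\frac{1+k}2\|x_n-q\|^2+2\gamma_n .$$
Taking upper limits shows that $x_n\to q$. Thus $E_n\to0$, and (3.15) gives $u_n^j\to q$ and $G_n\to0$. Since $\Delta_1\le\delta_n\to0$, (3.16) gives $R_n\delta_n\to0$. $\square$

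When the two tolerances differ, we improve one residual while moving the point only slightly.

For $z\in C$ and a positive integer $\mu$, a *$(z,\mu)$-run* for $M_j$ is a run of length $9\mu$ in which $F_t\xi=81(\xi-z)$ for all $t$. Suppose that $\mu_j=2^h$, and put $y^{(0)}=u_n^j$. For $i=0,\dots,h-1$, perform $i+3$ successive $(y^{(i)},2^{h-i})$-runs for $M_j$. The first starts at $y^{(i)}$, each later one starts at the preceding output, and the last output is $y^{(i+1)}$. We call $y^{(h)}$ the *refinement* of $u_n^j$.

**Theorem 3.3** *Assume* (H) *and* (1.6). *Let $\varepsilon_1,\varepsilon_2\in(0,D]$, with $\varepsilon,\Lambda_1,\Lambda_2$ as in* (1.7). *Take $R_n=2^n$, and for $i=1,2$ let $\mu_i$ be the least number in $\{1,2,4,\dots\}$ with $\mu_i^2\ge\varepsilon/\varepsilon_i$. Choose $j$ with $\varepsilon_j=\min\{\varepsilon_1,\varepsilon_2\}$, and let $\tilde x_n$ be the refinement of $u_n^j$.*

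*Then $\tilde x_n\to q$, and there is $n_0$ such that*
$$\operatorname{res}_1(\tilde x_n)\le\varepsilon_1,\qquad\operatorname{res}_2(\tilde x_n)\le\varepsilon_2\qquad(n\ge n_0).$$
*For an absolute constant $c$, the first $n_0$ stages and their refinements use at most:*

(i) *$c\Lambda_1^2/(1-k)$ values of $A$;*

(ii) *$c\Lambda_2/\sqrt{1-k}$ values of $\nabla g$;*

(iii) *$c\Lambda_1/\sqrt{1-k}$ resolvents if $A$ is $\alpha$-ism and* (3.2) *is used, and $c\Lambda_1^2/(1-k)$ resolvents if* (3.3) *is used.*

*Proof* Consider a $(z,\mu)$-run with starting point $x$ and output $\bar\xi$. Apply (3.4) with $w=Q^j_{\mu^2}z$ and $w^*=(z-w)/\mu^2$. By (2.2),
$$81\|\bar\xi-w\|^2=81\langle z-w,\bar\xi-w\rangle+81\langle\bar\xi-z,\bar\xi-w\rangle\le17\|x-w\|^2 .$$
So each such run at least halves the distance to $Q^j_{\mu^2}z$.

Put $\lambda_i=4^{h-i}$ and $\phi_i=\|y^{(i)}-Q^j_{\lambda_i}y^{(i)}\|/\lambda_i$. Then $\lambda_0\phi_0\le\delta_n$ and
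$$\|y^{(i+1)}-Q^j_{\lambda_i}y^{(i)}\|\le2^{-i-3}\lambda_i\phi_i .$$
The set $M_j(Q^j_{\lambda_i}y^{(i)})$ contains a vector of norm $\phi_i$. Hence Lemma 2.2(b) gives
$$\lambda_{i+1}\phi_{i+1}\le2^{-i-3}\lambda_i\phi_i+\lambda_{i+1}\phi_i,$$
that is, $\phi_{i+1}\le(1+2^{-i-1})\phi_i$. It follows that $\phi_i\le3\phi_0$ for all $i$, and therefore
$$\|\tilde x_n-u_n^j\|\le\frac98\sum_{i<h}\lambda_i\phi_i\le5\delta_n,\qquad\operatorname{res}_j(\tilde x_n)\le2\phi_h\le\frac{6\delta_n}{\mu_j^2}\le\frac{6\delta_n\varepsilon_j}\varepsilon .$$
In particular, $\tilde x_n\to q$.

The point $v^{3-j}$ from Step 3 of the preceding proof lies within $7\delta_n$ of $\tilde x_n$. So Lemma 2.2(b), (c) give $\operatorname{res}_{3-j}(\tilde x_n)\le16\delta_n$. Since $\varepsilon_{3-j}=\varepsilon$, both tolerances are met once $2^n\ge16\Gamma/\varepsilon$. Let $n_0$ be the first such $n$. As $\varepsilon\le D$, we have $2^{n_0}\le32\Gamma/\varepsilon$.

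The runs in one refinement have total length at most $9\mu_j\sum_{i\ge0}(i+3)2^{-i}=72\mu_j$. Also $\mu_i\le2\sqrt{\varepsilon/\varepsilon_i}$. Thus all runs for $M_i$ up to stage $n_0$ have total length at most
$$\mu_i\sum_{n\le n_0}(2^n+72)\le74\mu_i2^{n_0}\le c'\frac{\Lambda_i}{\sqrt{1-k}},$$
with $c'$ absolute. The sum of their squared lengths is at most the square of this number. The counts given after (3.1)–(3.3) now yield (i)–(iii). $\square$

*Remark* The scheme depends on the tolerances only through their ratio, and it does not use $D$. Each gradient in (3.1) and each value of $A$ in (3.2) comes with one projection onto $C$. In (3.2) this projection serves only to keep $z_s$ in the domain of $A$. If $A$ is $\alpha$-ism on all of $H$, the term $N_C(z_s)$ can be deleted without changing the proof. The bound (ii) then also covers the projections.

We turn to lower bounds. Let $H$ be separable and infinite-dimensional, with $C=H$ and $\alpha=L=1$. A *method with budget $(N_A,N_B,N_g)$* makes at most $N_A$ calls to $A$, at most $N_B$ calls to resolvents $J_r$ and at most $N_g$ calls to $(g,\nabla g)$, and then outputs a point. The order of the calls, their arguments (including $r>0$) and the output are arbitrary measurable functions of a random seed and of the earlier answers, whatever those answers are.

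Note that for $x_1=0$ and $f\equiv0$, with $k=0$, condition (1.6) reads $d(0,\Omega)\le D/2$.

**Theorem 3.4** *In this setting, suppose that a method with budget $(N_A,N_B,N_g)$ outputs, with probability at least $1/2$, a point with $\operatorname{res}_1\le\varepsilon_1$ and $\operatorname{res}_2\le\varepsilon_2$ whenever* (H) *holds, $A$ is $1$-ism and $d(0,\Omega)\le D/2$. Then*
$$N_A+1\ge\Big(\frac{\Lambda_1}{24}\Big)^2,\qquad N_g+1\ge\frac{\Lambda_2}{48},\qquad N_B+1\ge\frac{\Lambda_1}{48}.$$
*If the guarantee holds for all monotone $1$-Lipschitz $A$, then also $N_B+1\ge(\Lambda_1/32)^2$.*

*Proof* Single out one of the three oracles, and let $n-1$ be its budget. We identify $H$ with a finite product of copies of $\ell^2$ and $\mathbb R$. The instances are built from orthonormal vectors $e_1,\dots,e_n\in\ell^2$, to be chosen later.

For an $\ell^2$-component $x$ of a point, write $x_i=\langle x,e_i\rangle$, and similarly for the other $\ell^2$-components. Put
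$$s=\frac D{4\sqrt n},\qquad\tau=\frac s{4n},\qquad\psi(a)=\max\{a-\tau,0\},\qquad p=\sum_{i=1}^n(s-i\tau)e_i ,$$
and adopt the convention $x_0=s$. Then $\|p\|\le D/4$ and
$$s':=\psi(p_n)=s-(n+1)\tau\ge\frac D{8\sqrt n}. \tag{3.17}$$
Call a point *$i$-small* if the $i$th coordinates of all its $\ell^2$-components have modulus at most $\tau/3$. Each family of instances below has the following property.

**(P)** Only the distinguished oracle depends on $e_1,\dots,e_n$. For each $l<n$ there is a continuous mapping $\mathcal O_l$, depending only on $e_1,\dots,e_l$, that agrees with this oracle at every point which is $i$-small for all $i\ge l$.

We claim that, under (P), the $e_i$ can be chosen so that some $n$-small point meets both tolerances.

Simulate the method, answering the $l$th distinguished call by $\mathcal O_l$. Let $Z_l$ be the point of that call, or the output if there is no such call. Then $Z_l$ depends only on the seed and on $e_1,\dots,e_{l-1}$. An orthonormal sequence in $\{e_1,\dots,e_{l-1}\}^\perp$ converges weakly to $0$. By dominated convergence, one of its members, taken as $e_l$, makes $Z_1,\dots,Z_l$ all $l$-small with probability at least $1-1/(3n)$.

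Choose $e_1,\dots,e_n$ successively in this way. With probability at least $2/3$, every $Z_l$ is $i$-small for all $i\ge l$. On this event the simulation coincides with the true execution, and its output $Z_n$ is $n$-small. Since $2/3+1/2>1$, the claim follows.

In each case below, $z$ denotes such a point. We write $\sigma_j=\sqrt{\varepsilon_j\varepsilon}=D/\Lambda_j$ and $\nu_j=\sqrt{\varepsilon_j/\varepsilon}\le1$. Thus $\varepsilon_j/\nu_j=\nu_j\varepsilon=\sigma_j\ge\varepsilon_j$.

**Case 1: calls to $A$.** On $\ell^2\times\mathbb R$, with $\nu=\nu_1$, take $B=0$, $g(x,t)=t^2/2$ and
$$A(x,t)=\tfrac12\big(x-Sx,\ \nu(\nu t+s'-\psi(x_n))\big),\qquad Sx=\sum_{i=1}^n\psi(x_{i-1})e_i .$$
Let $\Delta$ denote the difference of values at two points, and abbreviate $\Delta\psi(x_n)$ to $\Delta\psi$. Since $\|\Delta S\|^2+(\Delta\psi)^2\le\|\Delta x\|^2$,
$$\begin{aligned}4\langle\Delta A,(\Delta x,\Delta t)\rangle={}&\|\Delta x-\Delta S\|^2+(\nu\Delta t-\Delta\psi)^2\\&+\|\Delta x\|^2-\|\Delta S\|^2-(\Delta\psi)^2+\nu^2(\Delta t)^2\ \ge\ 4\|\Delta A\|^2 .\end{aligned}$$
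So $A$ is $1$-ism. Since $Sp=p$, we have $(p,0)\in\Omega$. Replacing $\psi(x_i)$ by $0$ for $i\ge l$ gives (P).

At $z=(x,t)$ we have $\psi(x_n)=0$, so $\frac\nu2|\nu t+s'|\le\varepsilon_1$ and $|t|\le\varepsilon_2$. Hence $s'\le3\sigma_1$, and (3.17) gives $\sqrt n\ge\Lambda_1/24$.

**Case 2: calls to $(g,\nabla g)$.** On $\ell^2\times\ell^2$, with $\nu=\nu_2$, take $B=0$, $A(x,t)=(0,t)$ and
$$g(x,t)=\frac1{10}\sum_{i=1}^n\psi_i^2,\qquad\psi_i=\psi(x_{i-1}-x_i-\nu t_i).$$
The linear part of $(x,t)\mapsto(x_{i-1}-x_i-\nu t_i)_i$ has squared norm at most $5$. So $g$ is convex with $1$-Lipschitz gradient. Since $g(p,0)=0$, we have $(p,0)\in\Omega$. Dropping the terms with $i>l$ gives (P).

At $z$ we have $\|t\|\le\varepsilon_1$, and the $t$-component of $\nabla g$ gives $\frac\nu5(\sum\psi_i^2)^{1/2}\le\varepsilon_2$. Sum the inequalities $x_{i-1}-x_i\le\tau+\psi_i+\nu t_i$ and use $x_n\le\tau$. This gives $s'\le6\sqrt n\,\sigma_2$, so $n\ge\Lambda_2/48$.

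**Case 3: resolvents, with $A$ inverse-strongly monotone.** On $(\ell^2)^3$, with points $(x,y,t)$ and $\nu=\nu_1$, let
$$V=\{x_{i-1}-y_i\le\tau\ \text{ for }1\le i\le n\}.$$
Take $B=N_V$ and $g=\frac12\|t\|^2$, and let $A$ be the gradient of $\frac16\|y-x-\nu t\|^2$. Then $A$ is linear, self-adjoint and positive, of norm at most $1$, so it is $1$-ism. Also $(p,p,0)\in\Omega$.

We have $J_r=P_V$ for every $r$. The normals of the $n$ constraints are mutually orthogonal, so $P_V$ corrects each violated constraint separately. Keeping only the first $l$ constraints gives (P).

At $z$ we have $\|t\|\le\varepsilon_2$. Since $P_V$ does not change $t$, we also have $\frac\nu3\|y-x-\nu t\|\le\varepsilon_1$. Hence $\|y-x\|\le4\sigma_1$. Moreover $d(z,V)\le\varepsilon_1$, and so
$$s-x_n=\sum_{i=1}^n(x_{i-1}-y_i)+\sum_{i=1}^n(y_i-x_i)\le n\tau+\sqrt{2n}\,\varepsilon_1+4\sqrt n\,\sigma_1 .$$
Thus $s'\le6\sqrt n\,\sigma_1$, and $n\ge\Lambda_1/48$.

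**Case 4: resolvents, with $A$ monotone and Lipschitz.** On $(\ell^2)^3\times\mathbb R$, with points $(x,y,v,t)$ and $\nu=\nu_1$, define $V$ by the same constraints. Take $g=t^2/2$, $B=N_V+W$, and
$$\begin{aligned}A(x,y,v,t)&=\tfrac12(-v,\ v,\ x-y,\ 0),\\ W(x,y,v,t)&=\tfrac12\big(\psi(x_n)e_n,\ 0,\ 0,\ \nu(\nu t+s'-\psi(x_n))\big).\end{aligned}$$
The operator $A$ is skew and has norm at most $1$. The mapping $W$ is Lipschitz, and it is monotone because
$$\Delta\psi\,\Delta x_n+\nu^2(\Delta t)^2-\nu\Delta t\,\Delta\psi\ge(\Delta\psi)^2+\nu^2(\Delta t)^2-\nu\Delta t\,\Delta\psi\ge0 .$$
So $B$ is maximal monotone, by the argument of Lemma 2.2(a).

The point $(p,p,s'\sum_ie_i,0)$ has norm at most $D/2$, and all constraints are active there. At this point $A+W$ equals $-s'/2$ times the sum of the gradients of the constraint functions. Hence the point lies in $\Omega$.

The projection $P_V$ does not change $x_n$. Therefore, whenever $x_n\le\tau$, the resolvent $J_r$ acts as $P_V$ on $(x,y,v)$ and sends $t$ to $(2t-r\nu s')/(2+r\nu^2)$. This gives (P) as in Case 3.

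The same formula applies to $z-Az$, whose $x_n$-coordinate is $x_n+v_n/2\le\tau$. The $t$-component of the first residual therefore gives $\nu|\nu t+s'|/(2+\nu^2)\le\varepsilon_1$, while $|t|\le\varepsilon_2$. Hence $s'\le4\sigma_1$, and $\sqrt n\ge\Lambda_1/32$. $\square$

By the Baillon–Haddad theorem [25], a $1$-Lipschitz gradient of a convex function on $H$ is $1$-ism. So the instances in Cases 1–3 satisfy all assumptions on the data made in [3]. Each step of (1.4) calls each oracle once, and Case 1 therefore proves the lower bound for (1.4) stated in the introduction, for every choice of its parameters.

We end with two applications that are also considered in [3]. The first is the split feasibility problem of Censor and Elfving [26]. Let $K$ be a nonzero bounded linear operator from $H$ to a Hilbert space $H'$, let $C'\subset H'$ be nonempty, closed and convex, and put $\mathcal S=\{x\in C:Kx\in C'\}$.

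**Theorem 3.5** *Let $A,B,f$ be as in* (H), *and suppose that $\Omega=(A+B)^{-1}0\cap\mathcal S\ne\emptyset$. Apply* (3.10)–(3.11) *to $g(x)=\frac12d(Kx,C')^2$, with $L=\|K\|^2$, $\mu_1=\mu_2=1$ and $R_n=2^n$. Then $u_n^2\to q=P_\Omega f(q)$ and $d(Ku_n^2,C')=o(1/N_n)$, where $N_n$ is the number of projections onto $C'$ in the first $n$ stages.*

*Proof* The gradient $\nabla g=K^*(I-P_{C'})K$ is $\|K\|^2$-Lipschitz, $U=\mathcal S$ and $g(q)=0$. Since $N_n<2^{n+1}$, the result follows from Theorem 3.2. $\square$

Next take $B=N_C$. Then $(A+B)^{-1}0$ is the solution set $VI(C,A)$ of the variational inequality for $A$ on $C$, and every resolvent is $P_C$.

**Theorem 3.6** *Assume* (H) *with $B=N_C$, and let $A$ be $\alpha$-ism on all of $H$. Let $D$ satisfy* (1.6), *and let $0<\eta\le D$. The following hold with constants depending only on $k$.*

(i) *The scheme converges strongly to $q\in VI(C,A)\cap U$ and makes both residuals at most $\eta$ with $O(D^2/\eta^2)$ values of $A$, $O(D/\eta)$ gradients and $O(D/\eta)$ projections onto $C$ in total.*

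(ii) *If $g=0$ and $D$ is known, it achieves $\operatorname{res}_1\le\eta$ with $O(D/\eta)$ values of $A$ and $O(\sqrt{D/\eta})$ projections onto $C$.*

*Proof* Use (3.2) without the term $N_C(z_s)$, as in the remark above. Apply Theorem 3.3 with $(\varepsilon_1,\varepsilon_2)=(\eta,\eta)$ for (i), and with $(\varepsilon_1,\varepsilon_2)=(\eta,D)$ for (ii). $\square$

## 4 Conclusion

Under (H), the scheme (3.10)–(3.11) converges strongly to the same common solution as the iteration of Tian, Jiao and Liou, and it does not require $A$ to be inverse-strongly monotone. For fixed $k$ and any two tolerances in $(0,D]$, its refined outputs attain the optimal worst-case orders for values of $A$, resolvents of $B$ and gradients of $g$ simultaneously. With equal tolerances and inverse-strongly monotone $A$, only $A$ has to be evaluated order $\varepsilon^{-2}$ times, while order $\varepsilon^{-1}$ resolvents and gradients suffice.

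The lower bounds concern infinite-dimensional spaces and treat $P_C$ as free. We have not optimized the absolute constants or the dependence on $k$, and we claim no rate for $\|x_n-q\|$.
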